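# Pruning at the critical learning rate: exponential on-line learning in ReLU networks with one redundant unit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyse the macroscopic equations of on-line learning in ReLU soft committee machines, including the term quadratic in the learning rate $\eta$. Inputs are Gaussian and the teacher is orthonormal and noise-free. For perfect solutions with duplicated units we determine the critical rate $\eta_c$. Near such a solution, schedules bounded by a constant below $\eta_c$ keep the duplicates, and on an open set of initial states the error decays no faster than $\alpha^{-3}$. Our main result is that this barrier disappears at $\eta_c$. Let the student have exactly one unit more than the teacher, and let it start near a solution whose two duplicates differ in length. Then a rule switching between two rates arbitrarily close to $\eta_c$ removes the shorter duplicate, and the error decays exponentially. For two student units and one teacher unit, a constant rate slightly above $\eta_c$ suffices, and the decay rate is of order $(\eta-\eta_c)^3$.

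## 1 Introduction

In the thermodynamic limit, on-line gradient descent in a Soft Committee Machine (SCM) reduces to ordinary differential equations for a few order parameters [1, 2]. Straat and Biehl [3] derived these equations for ReLU activation. With $K=3$ student and $M=2$ teacher units, they observed that a sigmoidal student removes its spare unit, whereas two ReLU units share one teacher vector. Beyond the perceptron they dropped the $\eta^2$ term, and they left its inclusion and the study of learning rate adaptation open.

Sharing is now known to be slow. It causes power-law convergence in rescaled sigmoidal machines [4]. For one ReLU teacher unit, Xu and Du [5] proved an inverse-cubic rate for gradient descent and a matching lower bound for gradient flow. Upper bounds for several teacher units appear in [6, 7]. Davis, Drusvyatskiy and Jiang [8] obtained nearly linear local convergence for $K=2$, $M=1$, using exact gradients and occasional steps of exponentially growing size.

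Here we show that the $\eta^2$ term can itself remove the redundant unit, with one example per step, bounded learning rates, and no label noise or regularization. Theorem 1 identifies the critical rate and gives the behavior below it. Its exponent is that of [5], and it serves as our baseline. The main results are Theorems 2 and 3, which assume a start near a perfect solution with duplicates of unequal length. Theorem 2 proves exponential convergence for $K=2$, $M=1$ at a constant rate at which every nearby solution with duplicates is unstable. Theorem 3 proves it for $K=M+1$ and every $M$ under an adaptive rule. In both, the rescaled number of examples needed for error $\epsilon$ falls from order $\epsilon^{-1/3}$ to order $\log(1/\epsilon)$.

Our critical rate is an instance of the mean-square stability threshold of [9, 10]. Mulayoff and Michaeli [10] ask whether stochastic gradient descent can stabilize itself beyond this threshold, as full-batch descent does [11]. Theorem 2 gives such a mechanism. Attraction to simpler subnetworks by gradient noise was studied in [12]. Related ideas are the role of rare gate disagreements between near-duplicates [13] and boundary-layer expansions for on-line classification [14].

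## 2 Macroscopic ReLU dynamics near the perfect solutions

Let $\xi\sim\mathcal N(0,I_N)$ and let the teacher vectors $B_1,\dots,B_M$ be orthonormal. Put $y_n=B_n\cdot\xi$, $x_i=J_i\cdot\xi$ and $\theta_i=\theta(x_i)$, where $\theta$ is the step function. The residual and the generalization error are
$$\Delta=\sum_i (x_i)_+-\sum_n (y_n)_+,\qquad \epsilon_g=\tfrac12\langle\Delta^2\rangle .$$
Each example updates $J_i\to J_i-\frac\eta N\Delta\theta_i\xi$. Let $\alpha$ be the number of examples divided by $N$, and let a prime denote $d/d\alpha$. The overlaps $R_{in}=J_i\cdot B_n$ and $Q_{ik}=J_i\cdot J_k$ obey [2, 3]
$$R_{in}'=-\eta\langle\Delta\theta_iy_n\rangle,\qquad Q_{ik}'=-\eta\langle\Delta(\theta_ix_k+\theta_kx_i)\rangle+\eta^2\langle\Delta^2\theta_i\theta_k\rangle. \tag{1}$$

All our results concern (1). A solution is an absolutely continuous path of Gram matrices satisfying it. The right-hand side is continuous while no $J_i$ vanishes, and we never assume uniqueness. At each time we realize the vectors, and $\xi$, in $\mathbb R^{K+M}$.

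### Coordinates

Assign $k_n\ge1$ student units to teacher $n$, write $i\in n$ for these units, and put $\mathbf k=\operatorname{diag}(k_n)$. Decompose
$$S_n=\sum_{i\in n}J_i-B_n,\qquad J_i=a_iB_n+\frac{S_n}{k_n}+D_i,\qquad D_i\perp B_n .$$
Then $\sum_{i\in n}a_i=1$ and $\sum_{i\in n}D_i=0$. Define
$$s^2=\sum_n|S_n|^2,\quad d^2=\sum_i|D_i|^2,\quad r^2=s^2+d^2,$$
$$a=\min_i a_i,\quad \omega=\frac ra,\quad \mathcal E=s^2+\frac{d^3}a .$$
States with $r=0$ and $a>0$ are perfect solutions. The ratio $\omega$ measures the distance from them relative to the shortest unit.

Split $S$ into $Y_{nm}=S_n\cdot B_m$ and $\Sigma_{nm}=S_n^\perp\cdot S_m^\perp$, where $\perp$ denotes the component orthogonal to all teacher vectors. We use the norm $|Y|^2=\sum Y_{nm}^2/k_n$.

Throughout, $a>0$, $\omega$ is sufficiently small, and one of the following holds:

* $K\ge M$ is arbitrary and $a$ is bounded below by a fixed positive number;
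* $K=M+1$ and $a$ is arbitrary.

Positive constants $c,C$ do not depend on the state. In the second case they are uniform as $a\to0$. We write $f\asymp g$ for $cg\le f\le Cg$.

Let $g_n=\theta(y_n)$ and $\nu_n=\sum_{i\in n}\theta_i$, and let $W_i=\{\theta_i\ne g_n\}$ for $i\in n$. Then
$$\Delta=\sum_n g_n\,S_n\cdot\xi+w,\qquad w=\sum_i|x_i|1_{W_i}. \tag{2}$$
With $H=\langle gg^T\rangle$, define an operator on symmetric matrices by
$$\mathcal L_\eta\Sigma=-\eta(\mathbf kH\Sigma+\Sigma H\mathbf k)+\eta^2\,\mathbf k\,\langle (g^T\Sigma g)\,gg^T\rangle\,\mathbf k .$$

**Lemma 1.** For bounded $\eta$ we have $\epsilon_g\asymp\mathcal E$, and
$$(cd^3-Cs^3)/a\le\langle w^2\rangle\le C\omega r^2, \tag{3}$$
$$|a_i'|\le C\eta\omega^2r,\qquad |(d^2)'|\le C\eta\omega r^2,\qquad (|Y|^2)'\le\eta(-c|Y|^2+C\omega^2r^2), \tag{4}$$
$$\Sigma'=\mathcal L_\eta\Sigma+\eta^2\langle(g^TYy)^2\,\mathbf kgg^T\mathbf k\rangle+\eta^2\langle w^2\nu\nu^T\rangle+O(\eta\omega sr). \tag{5}$$
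In particular $|(r^2)'|\le Cr^2$. If $\eta\le4/\max k_n$, then also
$$(d^2)'\le\eta\,(Cs^3-cd^3)/a. \tag{6}$$

*Proof.* On $W_i$ we have $|x_i|+a_i|y_n|=|x_i-a_iy_n|\le Cr|\xi|$. Thus $w\le Cr|\xi|$, and $W_i$ lies in the cone $\{|y_n|\le C\omega|\xi|\}$. Such a cone has probability $O(\omega)$, and two with different $n$ intersect with probability $O(\omega^2)$. Since $|\xi|$ is independent of the direction of $\xi$, the same bounds hold for moments. This gives the upper bound in (3).

If $J_i$ makes the angle $\phi$ with $B_n$, then
$$\langle x_i^21_{W_i}\rangle=|J_i|^2(\phi-\sin\phi\cos\phi)/\pi\ge c\,(|D_i|-s)_+^3/a_i .$$
Choose the unit with the largest $|D_i|$, or the shorter duplicate if $K=M+1$. This gives the lower bound in (3).

Young's inequality gives, for every $\varepsilon>0$ and sufficiently small $\omega$,
$$\omega sr+\omega^2r^2\le\varepsilon d^3/a+C_\varepsilon s^3/a,\qquad s^3/a\le\omega s^2. \tag{7}$$
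The first term in (2) has mean square $\operatorname{tr}H\Sigma+\langle(g^TYy)^2\rangle$. This is $\asymp s^2$, as one sees from the orthants on which only one $g_n$ is nonzero. Its correlation with $w$ is $O(\omega sr)$. Hence $\epsilon_g\asymp\mathcal E$.

Now put $\chi_i=\theta_i-\nu_n/k_n$, which vanishes outside the $n$-th cone. From (1),
$$a_i'=-\eta\langle\Delta\chi_iy_n\rangle,\qquad Y_{nm}'=-\eta\langle\Delta\nu_ny_m\rangle,$$
$$(d^2)'=\sum_i\big(-2\eta\langle\Delta\chi_iD_i\cdot\xi\rangle+\eta^2\langle\Delta^2\chi_i^2\rangle\big),$$
$$\Sigma_{nm}'=-\eta\langle\Delta(\nu_nS_m^\perp+\nu_mS_n^\perp)\cdot\xi\rangle+\eta^2\langle\Delta^2\nu_n\nu_m\rangle .$$
Insert (2), and use $\nu=\mathbf kg$ outside the cones and the independence of $y$ and $S^\perp\cdot\xi$. This gives (5) and the first two bounds in (4). It also gives $(|Y|^2)'=-2\eta\langle(g^TYy)^2\rangle+O(\eta\omega r|Y|)$, which implies the third.

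For (6) we use a descent identity of the kind found in [5, 6]. Since $\sum_{i\in n}D_i=0$,
$$\sum_{i\in n}\chi_iD_i\cdot\xi=\sum_{i\in n}\big(|x_i|+a_i|y_n|+O(s|\xi|)\big)1_{W_i}.$$
Moreover $\sum_{i\in n}\chi_i^2\le k_n/4$. Therefore
$$(d^2)'\le-\eta\big(2-\tfrac\eta4\max k_n\big)\langle w^2\rangle+C\eta(\omega sr+\omega^2r^2),$$
and (3) and (7) finish the proof. ∎

### The critical learning rate

Define
$$\eta_c=\min_{\Sigma=\Sigma^T\ne0}\frac{2\langle g^T\Sigma\mathbf k^{-1}\Sigma g\rangle}{\langle(g^T\Sigma g)^2\rangle},\qquad g\text{ uniform on }\{0,1\}^M. \tag{8}$$
It does not depend on the amplitudes $a_i$. For $M=1$ it equals $2/K$, which includes the perceptron value found in [3]. Testing with $\Sigma=e_ne_n^T$ and with $\Sigma=\mathbf k$ gives
$$\eta_c\le\frac2{\max k_n},\qquad \eta_c\le\frac{4K}{K^2+\sum k_n^2}. \tag{9}$$

**Lemma 2.** For $\eta>0$, the top eigenvalue of $\mathcal L_\eta$ is simple, has the sign of $\eta-\eta_c$, and has a positive definite eigenvector. The following hold, with constants and the smallness of $\omega$ depending on the rate that is fixed.

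(a) Fix $\eta_+\in(0,\eta_c)$. There are functions $U\asymp s^2$ and $V\asymp r^2$ such that, whenever $0\le\eta\le\eta_+$,
$$U'\le\eta(-cs^2+Cd^3/a),\qquad V'\le-c\eta\mathcal E .$$

(b) Fix $\eta>\eta_c$. There is a positive definite $\Lambda$ with $(\operatorname{tr}\Lambda\Sigma)'\ge c\,\mathcal E$.

*Proof.* The spectral part is close to [10]. Put $X=\mathbf k^{-1/2}\Sigma\mathbf k^{-1/2}$ and $\hat g=\mathbf k^{1/2}g$. In these coordinates $\mathcal L_\eta$ is self-adjoint, with quadratic form
$$-2\eta\langle\hat g^TX^2\hat g\rangle+\eta^2\langle(\hat g^TX\hat g)^2\rangle .$$
The statement about the sign follows from (8).

The matrices $gg^T$ span the symmetric matrices. Hence no product of two nonzero linear forms vanishes on all of $\{0,1\}^M$. If $X$ is indefinite, replacing it by $|X|$ therefore strictly increases the quadratic form and preserves the norm. So all top eigenvectors are semidefinite. Their space contains no nonzero traceless matrix and is thus one-dimensional. If a top eigenvector had $Xu=0$ with $u\ne0$, its eigenvalue equation would give $\langle(u\cdot\hat g)^2\,\hat g^TX\hat g\rangle=0$, which is impossible for the same reason.

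Take the top eigenvector $X\succ0$ and let $\Lambda=\mathbf k^{-1/2}X\mathbf k^{-1/2}$. Then $\operatorname{tr}\Lambda\mathcal L_\eta\Sigma$ equals the top eigenvalue times $\operatorname{tr}\Lambda\Sigma$.

(a) Take $\Lambda$ at $\eta_+$. The $\eta^2$ part of $\mathcal L_\eta$ preserves positivity, so $\operatorname{tr}\Lambda\mathcal L_\eta\Sigma\le-c\eta\operatorname{tr}\Sigma$ for $\eta\le\eta_+$. Set $U=\operatorname{tr}\Lambda\Sigma+C_1|Y|^2$ with $C_1$ large, and then $V=d^2+\mu U$ with $\mu$ small. The claims follow from (3)–(7).

(b) The function $w$ is even in $\xi$, and $\nu_n(\xi)+\nu_n(-\xi)=k_n$ almost surely. Hence $\langle w^2\nu^T\Lambda\nu\rangle\ge c\langle w^2\rangle$. By (5),
$$(\operatorname{tr}\Lambda\Sigma)'\ge c\big(\operatorname{tr}\Sigma+|Y|^2+\langle w^2\rangle\big)-C\omega sr .$$
Now use (3) and (7). ∎

## 3 Learning below and at the critical rate

### 3.1 Below the critical rate, duplicates persist

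**Theorem 1.** Let $K\ge M$ and fix a perfect solution with all $a_i>0$.

(a) Let $0\le\eta(\alpha)\le\eta_+<\eta_c$ be any measurable schedule, and put $T=\int_0^\alpha\eta$. A solution of (1) that starts sufficiently close stays close, its amplitudes change by $O(r(0)^2)$, and $\epsilon_g\le C(1+T)^{-3}$. If in addition $s(0)<d(0)$, then
$$\epsilon_g\ge c(1+T)^{-3}\ge c'(1+\alpha)^{-3},$$
with constants depending on the initial state.

(b) For constant $\eta>\eta_c$ there is a neighborhood that every solution starting in it with $\epsilon_g>0$ leaves.

*Proof.* (a) Here $a\asymp1$. Lemma 2(a) gives $V'\le-c\eta V^{3/2}$, so $r=O((1+T)^{-1})$. By (4), $|a_i'|\le C\eta r^3\le-CV'$, which controls the amplitudes. The inequality for $U$ then gives $s^2=O((1+T)^{-3})$. This proves the upper bound.

For the lower bound, fix $C_1$ so large that $s<d$ implies $U<C_1d^2$. On the boundary $U=C_1d^2$ we have $(U-C_1d^2)'\le\eta(-cd^2+Cd^3)$, so the boundary is never crossed. Thus $s\le Cd$ at all times, and (4) gives $d'\ge-C\eta d^2$. Hence $\epsilon_g\ge cd^3\ge c(1+T)^{-3}$.

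(b) By Lemma 2(b), $\operatorname{tr}\Lambda\Sigma$ becomes positive and then grows exponentially while the solution remains in the neighborhood. ∎

### 3.2 A potential for the redundant unit

From now on $K=M+1$. Label the student units $0,\dots,M$, with units $0$ and $1$ assigned to $B_1$ and unit $n\ge2$ assigned to $B_n$. Write
$$a_0=a=\frac{1-t}2,\qquad a_1=b=\frac{1+t}2,\qquad D=D_0=-D_1 .$$
The imbalance of the duplicates is $t=R_{11}-R_{01}\in(0,1)$. Define
$$\Psi=\tfrac12|J_1-J_0|^2-\log t-\tfrac12=d^2+\psi(t),\qquad \psi(t)=\frac{t^2-1}2-\log t .$$
The function $\psi$ is decreasing, and $\Psi\asymp a^2$ when $t$ is bounded away from $0$. Thus $\Psi\to0$ means that unit $0$ is removed. We will show that $\Psi$ decreases near $\eta_c$.

Let $\Sigma^*$ span the kernel of $\mathcal L_{\eta_c}$, normalized by $\Sigma^*_{11}=1$. By simplicity it is invariant under permutations of $2,\dots,M$.

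**Lemma 3.** Let $L=M-1\ge1$, $\eta=\eta_c$, $\rho=\Sigma^*_{12}$ and $E=\langle g^T\Sigma^*g\rangle$. Then
$$2\eta E=2-\eta+(1-\eta)L\rho,\qquad 0\le\Theta:=1-\eta+L\rho+\tfrac12\eta\rho^2L(L+1)\le\tfrac54 .$$

*Proof.* By (9), $\eta<1$ and $\eta\le4/(L+3)$. Denote the row sums of $\Sigma^*$ by $\gamma_n$. For $n\neq m$,
$$\langle g^T\Sigma^*g\mid g_n=1\rangle=E+\tfrac12\gamma_n,\qquad \langle g^T\Sigma^*g\mid g_n=g_m=1\rangle=E+\tfrac12(\gamma_n+\gamma_m+\Sigma^*_{nm}).$$
Also $(H\Sigma^*)_{nm}=\frac14(\Sigma^*_{nm}+\gamma_m)$ for all $n,m$.

Put $\ell=\Sigma^*_{22}$ and $f=\Sigma^*_{23}$, so that $\gamma_1=1+L\rho$ and $\gamma:=\gamma_2=\rho+\ell+(L-1)f$. The entries $11$, $12$, $22$ and $23$ of $\mathcal L_\eta\Sigma^*=0$ read
$$1+\gamma_1=\eta(2E+\gamma_1),\qquad 3\rho+2\gamma+\gamma_1=\eta(2E+\gamma_1+\gamma+\rho),$$
$$\ell+\gamma=\eta(E+\gamma/2),\qquad 2f+2\gamma=\eta(E+\gamma+f/2).$$
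For $L=1$, the last equation serves as the definition of $f$. The first equation is the claimed formula for $E$.

Put $P=(2-\eta)(2L+2-\eta)$. Eliminating $E$ and $\ell$ gives
$$1=(3-\eta)\rho+(2-\eta)\gamma,\qquad \eta\gamma=2\rho+(2L+2-\eta)f,$$
$$(1-\eta)(L+2-\eta)\rho=(P+4-\eta)f .$$
Thus $\rho$, $f$ and $\gamma$ have the same sign, which must be positive, and
$$\frac\eta\rho=4+\eta(1-\eta)+(1-\eta)(L+2-\eta)\Big(1-\frac{4-\eta}{P+4-\eta}\Big).$$
Now $P+4-\eta\ge2(2-\eta)(L+2-\eta)$ and $\frac{4-\eta}{2(2-\eta)}\le\frac32$. Hence $\eta/\rho\ge4+(1-\eta)L\ge\max(4,L)$. It follows that
$$\Theta\le1+\frac{\eta^3(L+1)}8\le1+\frac{8(L+1)}{(L+3)^3}\le\frac54. \qquad ∎$$

For the network $K=3$, $M=2$ of [3], the determinant of $\mathcal L_\eta/\eta$ is a constant multiple of $(3-\eta)(2\eta^2-9\eta+6)$. So $\eta_c=(9-\sqrt{33})/4\approx0.814$ there.

Let $\Sigma^\circ$ be the component of $\Sigma$ orthogonal to $\Sigma^*$, in the inner product that makes $\mathcal L_\eta$ self-adjoint. Put $\zeta=\|\Sigma^\circ\|+C_1|Y|^2$ with $C_1$ large. The spectral gap of $\mathcal L_{\eta_c}$, together with (3)–(5), gives
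$$\zeta'\le-c\zeta+C(|\eta-\eta_c|+\omega)r^2 \tag{10}$$
for $\eta$ near $\eta_c$. When $M=1$ we also use
$$\Gamma=S_1\cdot D,\qquad \Omega=|J_0^\perp|^2+|J_1^\perp|^2=\Sigma/2+d^2 .$$

**Lemma 4.** Fix $t_1\in(0,1)$. Let $t\ge t_1$, and let $\omega$ and $|\eta-\eta_c|$ be sufficiently small.

(a) For every $M$, we have $|a\Psi'|\le Cr^3$ and
$$a\Psi'\le-cr^3+C(\zeta^{3/2}+ds^2).$$

(b) If $M=1$ and $(Y^2+|\Gamma|)/r^2$ is sufficiently small, then
$$a\Psi'\le-cr^3,\qquad \Omega'\le C|\eta-1|r^2+CY^2-cr^3/a .$$

*Proof.* **Step 1: reduction to a cubic form.** Write $y=y_1$ and $\varsigma=\theta_0-\theta_1$. By (1),
$$\Psi'=\Big\langle1_{\varsigma\ne0}\big(-\eta\Delta h+\tfrac12\eta^2\Delta^2\big)\Big\rangle,\qquad h=\varsigma\Big(2D\cdot\xi+\frac{1-t^2}t\,y\Big).$$
Since $1-t^2=4ab$, both $\Delta$ and $h$ are $O(r|\xi|)$ where $\varsigma\ne0$.

Condition on $\bar\xi=\xi-yB_1$ and put
$$X=\tfrac12S_1\cdot\bar\xi,\qquad Z=D\cdot\bar\xi,\qquad z_0=X+Z,\qquad z_1=X-Z .$$
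The set $\{\varsigma\ne0\}$ is an interval of $y$. Up to a shift $O(\omega^2|\bar\xi|)$ of its endpoints, it is the interval $I$ between $-z_0/a$ and $-z_1/b$. On it, $|y|\le C\omega|\bar\xi|$.

We replace the interval by $I$ and the density of $y$ by $\varphi=(2\pi)^{-1/2}$. In $\Delta$ we drop the terms $Y_{n1}y$ and the contributions of $W_n$, $n\ge2$. Each change costs $O(\omega^2r^2)$. Therefore
$$a\Psi'=\eta G+O(\omega r^3),\qquad G=a\varphi\Big\langle\int_I\big(-\tilde\Delta h+\tfrac\eta2\tilde\Delta^2\big)\,dy\Big\rangle, \tag{11}$$
where
$$\tilde\Delta=(ay+z_0)_++(by+z_1)_+-y_++\Xi,\qquad \Xi=\sum_{n\ge2}g_nS_n\cdot\bar\xi .$$

The function $G$ is homogeneous of degree three in $(S,D)$. After the substitution $y\mapsto ay$, the length of the interval is $O(r|\bar\xi|)$ and the integrand is $O(r^2|\bar\xi|^2)$, uniformly in $t$. The contribution of $W_1$ is supported on a set whose length vanishes as $a\to0$. By dominated convergence, $G$ extends continuously to $t=1$. It is thus uniformly continuous on the compact set where $r=1$, $t\in[t_1,1]$ and $\eta$ is near $\eta_c$.

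**Step 2: an exact formula.** Suppose that $Y=0$, $S_1\cdot D=0$ and $\Xi=0$. Normalize $\langle X^2\rangle+\langle Z^2\rangle=1$, and put
$$\kappa=\frac2{1-t^2},\qquad A=tX+Z,\qquad v^2=\langle A^2\rangle\in[t^2,1].$$
Then
$$\langle X^2\rangle=\frac{1-v^2}{1-t^2},\quad \langle Z^2\rangle=\frac{v^2-t^2}{1-t^2},\quad \langle A(X+tZ)\rangle=t,\quad \langle(X+tZ)^2\rangle=1+t^2-v^2 .$$
The interval $I$ is parametrized by $y=\kappa(Au-X-tZ)$ with $|u|\le1$. On it $\varsigma=\operatorname{sgn}A$ and $\tilde\Delta=X+e$, where
$$e=\tfrac12\big(\varsigma(2Z-ty)-|y|\big)=\tfrac12\big(\kappa|A|(1-tu)-|y|\big).$$
Both $e$ and $h$ are even in $\xi$ and $X$ is odd, so their cross terms average to zero.

With $p_0=\kappa(1+t)z_0$ and $p_1=\kappa(1-t)z_1$, integration over $y$ gives
$$\int_Ie\varsigma y=-\kappa^3A|A|\big(X+tZ+\tfrac t3A\big)+\tfrac16(|p_0|^3-|p_1|^3),$$
$$\int_Ie\varsigma=\kappa^2A|A|-\tfrac14(p_0|p_0|-p_1|p_1|),$$
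$$\int_Ie^2=\tfrac12\kappa^3|A|\Big(\tfrac{4+t^2}3A^2+(X+tZ)^2\Big)-\tfrac t6(|p_0|^3-|p_1|^3)-\tfrac Z2(p_0|p_0|-p_1|p_1|).$$
For centered jointly Gaussian $F_1,F_2$ with $\langle F_1^2\rangle=\lambda^2>0$,
$$\varphi\langle F_1|F_1|F_2\rangle=\tfrac2\pi\lambda\langle F_1F_2\rangle,\qquad \varphi\langle|F_1|F_2^2\rangle=\tfrac1\pi\Big(\lambda\langle F_2^2\rangle+\frac{\langle F_1F_2\rangle^2}\lambda\Big). \tag{12}$$
Hence, in units of $2\kappa^3/\pi$,
$$I_1:=\varphi\Big\langle\int_Ie\varsigma y\Big\rangle=t\Big(1+\frac{t^2}3-v-\frac{v^3}3\Big),$$
$$I_2:=\varphi\Big\langle\int_Ie\varsigma Z\Big\rangle=\frac{v^2-t^2}2\Big(v-\frac{1+t^2}2\Big),$$
$$I_3:=\varphi\Big\langle\int_I(e^2+X^2)\Big\rangle=\frac{t^2}{2v}-\frac{t^2}2+\frac{t^4}6+\frac{1-t^2}2v-\frac{1+t^2}2v^2+\frac{1+4t^2}6v^3 .$$
We have $G/a=-\frac{1-t^2}tI_1-2I_2+\frac\eta2I_3$. At $\eta=1$ this becomes
$$G=G_1:=-\frac{a\kappa^3}{6\pi}\left\{(1-t^2)^2+(1-v)^2\Big[11+7v-\frac{3t^2(1+v)}v\Big]\right\}. \tag{13}$$
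The square bracket is positive because $t\le v\le1$. Also $a\kappa^3(1-t^2)^2=2/b\ge2$. Hence
$$G_1\le-\frac1{3\pi}.$$

With (11) and uniform continuity, this proves the first inequality in (b). Since $G$ is nondecreasing in $\eta$ and $\eta_c\le1$, it also shows that $G\le-cr^3$ for every $M$ when $S=0$ and $\eta=\eta_c$.

**Step 3: the critical mode.** Let $M\ge2$, $\eta=\eta_c$, $D=0$, $Y=0$ and $\Sigma=4\Sigma^*$. Then $\langle X^2\rangle=1$, $v=t$ and $|I|=2\kappa t|X|$.

The variable $\mathcal N=\sum_{n\ge2}g_n$ is binomial and independent of $X$. Given the gates, the covariance of $X$ and $X+\Xi$ is $1+2\rho\mathcal N$. The conditional mean of $\Xi$ given $X$ is $\rho LX$, which is odd, so $\Xi$ has no cross terms with $e$ or $h$. Furthermore
$$\langle(X+\Xi)^2\rangle=4E-1,\qquad \langle(1+2\rho\mathcal N)^2\rangle=1+2\rho L+\rho^2L(L+1).$$
By (12) and Lemma 3,
$$\frac\eta2\varphi\big\langle|I|(X+\Xi)^2\big\rangle=\frac2\pi\kappa t(1+\Theta).$$
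The corresponding term in $G_1/a$ is $\frac2\pi\kappa t$, and the $e^2$ term only decreases when $\eta\le1$. Setting $v=t$ in (13), we obtain
$$G\le\frac2\pi a\kappa\Big(t\Theta-\frac23\,\frac{6+3t-t^2}{(1+t)^2}\Big)\le\frac2\pi a\kappa\Big(\frac54-\frac43\Big)\le-\frac1{12\pi},$$
because $a\kappa=1/(1+t)$. For $M=1$, this case is covered by (13).

By compactness there is $\varepsilon>0$ such that $a\Psi'\le-cr^3$ if $s\le\varepsilon r$, and also if both $d\le\varepsilon r$ and $\zeta\le\varepsilon r^2$. In all remaining cases $r^3\le C(\zeta^{3/2}+ds^2)$. Since $|a\Psi'|\le Cr^3$ by (11), part (a) follows.

**Step 4: the bound on $\Omega'$.** For $M=1$,
$$\Omega'=\Big\langle-2\eta\Delta\sum_i\theta_iz_i+\eta^2\nu\Delta^2\Big\rangle .$$
Replacing $\theta_i$ by $g_1$ and $w$ by $0$ gives $\eta(\eta-1)\Sigma+\eta^2Y^2$. The difference is supported on $W_0\cup W_1$. Exactly as in Step 1, it equals $(G_\Omega+O(\omega r^3))/a$, with a uniformly continuous cubic form $G_\Omega$.

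To bound $G_\Omega$, take $Y=0$ and $\eta=1$, so that $x_i=a_iy+z_i$. For $y>0$, add the values of $\Delta\sum\theta_iz_i-\frac12\nu\Delta^2$ at $\xi$ and $-\xi$. The sum is
$$\begin{cases}0,&x_0,x_1>0,\\ |x_0+x_1|\,y,&x_0,x_1<0,\\ \frac12(z_0^2+z_1^2)-a_i^2y^2,&x_i<0<x_j .\end{cases}$$
Let $i$ be the index with the larger threshold $u_i=(z_i)_-/a_i$, and write the other threshold as $\lambda u_i$ with $0\le\lambda\le1$. After dropping the other unit's $z_j^2$, the integral over $y>0$ is at least
$$u_i^3\Big[\frac{\lambda^3}6+\frac{a_i\lambda^2(1-\lambda)}2+a_i^2\Big(\frac{1-\lambda}2-\frac{1-\lambda^3}3\Big)\Big]\ge a_i^2u_i^3\,\frac{1-3\lambda+3\lambda^2}6\ge\frac{(z_0)_-^3}{24a}.$$
So $G_\Omega\le-|J_0^\perp|^3/(12\pi)$. If $Y=\Gamma=0$, then $|J_0^\perp|\asymp r$. Continuity completes the proof of (b). ∎

### 3.3 Two student units at a constant learning rate

For $K=2$ and $M=1$ we have $\eta_c=1$.

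**Theorem 2.** Let $K=2$, $M=1$ and $t_0\in(0,1)$. There are $\delta_0,\omega_0,c,C>0$ with the following property. Let $\eta=1+\delta$ be constant, with $0<\delta\le\delta_0$. Then every solution of (1) with $t_0\le t(0)<1$ and $0<\omega(0)\le\omega_0$ satisfies $|J_0|\to0$ and $|J_1-B_1|\to0$. For all sufficiently large $\alpha$,
$$e^{-C\delta^3\alpha}\le\epsilon_g(\alpha)\le e^{-c\delta^3\alpha}.$$

*Proof.* We work while $t\ge t_0/2$ and $\omega\le\omega_1$, for a small constant $\omega_1$. We will see that these conditions persist if $\delta_0$ and $\omega_0$ are small enough. By (4), $|(\log a)'|\le C\omega^3$.

*The variables $Y$ and $\Gamma$ become negligible.* The computation in Lemma 1 gives $\Gamma'=-\eta\Gamma+O(\omega r^2)$. Thus $\zeta_1=Y^2+|\Gamma|$ satisfies $\zeta_1'\le-c\zeta_1+C\omega r^2$. By (4) and (5),
$$\Omega'\ge cY^2-C\omega\Omega .$$
On $[0,1]$ we have $\Omega+Y^2\asymp r(0)^2$, so this inequality implies $\Omega(1)\ge cr(0)^2$. Afterwards
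$$(\zeta_1/\Omega)'\le-c\,\zeta_1/\Omega+C\omega .$$
After a bounded time, therefore, Lemma 4(b) applies and continues to apply. Up to that time $\omega$ grows by at most a bounded factor, and $t$ changes by $O(\omega_0^3)$. From then on $\Psi$ decreases. Since $\psi(t)\le\Psi$, the condition on $t$ persists.

*Upper bound on $\omega$.* By Lemma 4(b) and (4), the function $\tilde\Omega=\Omega+C_1Y^2\asymp r^2$ satisfies $\tilde\Omega'\le(C\delta-c\omega)r^2$ if $C_1$ is large. Thus
$$\big(\log(\tilde\Omega/a^2)\big)'\le C\delta-c\omega .$$
Hence $\omega\le C\max(\omega_0,\delta)$ at all times, which keeps $\omega$ below $\omega_1$. Eventually $\omega\le C\delta$.

*Lower bound on $\omega$.* Here $\mathcal L_\eta\Sigma=2\eta\delta\Sigma$. As in Lemma 2(b), equations (3), (5) and (7) give
$$\Sigma'\ge(c\delta-C\omega)s^2+cd^3/a .$$
Also $(d^2)'\ge-C(\omega s^2+d^3/a)$. For a small fixed $\mu$, the function $\Sigma+\mu d^2\asymp r^2$ therefore has derivative at least $cr^3/a$ whenever $\omega\le c_1\delta$, with $c_1$ a small constant. In that range
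$$\Big(\log\frac{\Sigma+\mu d^2}{a^2}\Big)'\ge c\omega .$$
Hence $\omega\ge c\delta$ for all sufficiently large $\alpha$.

*Conclusion.* Eventually $\omega\asymp\delta$. By Lemma 4, $-\Psi'\asymp r^3/a\asymp\delta^3\Psi$. Finally, $\Psi\asymp a^2$ and $c\delta^3a^2\le\epsilon_g\le C\delta^2a^2$. ∎

### 3.4 Any number of teacher units, with learning rate adaptation

Put $q=\epsilon_g/\min_i|J_i|^2$. This ratio involves only the mean error on fresh examples and the student's own weights. For parameters $\delta,\beta>0$, alternate the following two phases, starting with the first.

* **Cooling:** use $\eta=\eta_c-\delta$ until $q\le\beta^6$.
* **Heating:** use $\eta=\eta_c+\delta$ until $q\ge\beta^2$.

**Theorem 3.** Let $M\ge1$, $K=M+1$ and $t_0\in(0,1)$. There is $\delta_0>0$ such that, for each $\delta\in(0,\delta_0]$, there are $\omega_0,\beta_0>0$ with the following property. Use the rule above with $0<\beta\le\beta_0$. Then every solution of (1) with $t_0\le t(0)<1$ and $0<\omega(0)\le\omega_0$ satisfies
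$$\epsilon_g+|J_0|^2+\sum_{n=1}^M|J_n-B_n|^2\le C_*e^{-c_*\alpha}\qquad\text{for all }\alpha\ge0 .$$
Here $c_*>0$ depends only on $M,t_0,\delta,\beta$, and $C_*$ may also depend on the solution.

*Proof.* Use Lemma 4 with $t_1=t_0/2$. Constants that may depend on $\delta$ carry it as a subscript. By Lemma 1,
$$q\asymp\mathcal E/a^2,\qquad |a'|\le C\mathcal E/a .$$
By Lemma 2(a), the initial cooling ends in finite time and changes $a$ by a relative amount at most $C_\delta\omega_0^2$.

Consider a cycle consisting of one heating and the following cooling. Let $a_*$ be the value of $a$ at its start. At that moment $q\le\beta^6$, so $r\le C\beta^2a_*$. We first assume that $a\in[a_*/2,2a_*]$ and that $\omega$ is small enough for Lemma 2. The bounds (14) below show that both conditions persist when $\beta$ is small.

*Size of the excursion.* During heating, $\mathcal E\le C\beta^2a_*^2$. Lemma 2(b) then gives $\int\mathcal E\le C_\delta\beta^2a_*^2$ over this phase. By (6), $(d^2)'\le Cs^3/a\le C\beta\mathcal E$, so $d^2\le C_\delta\beta^3a_*^2$. Consequently $r\asymp s\asymp\beta a_*$ at the end of heating.

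During cooling, Lemma 2(a) gives $r\le C_\delta\beta a_*$ and the same bound on $\int\mathcal E$. We can then apply (6) again. Over the whole cycle,
$$r\le C_\delta\beta a_*,\quad d\le C_\delta\beta^{3/2}a_*,\quad \int\mathcal E\le C_\delta\beta^2a_*^2,\quad |a-a_*|\le C_\delta\beta^2a_* . \tag{14}$$
Since $|(r^2)'|\le Cr^2$, heating lasts at least one unit of time. Its last unit of time gives
$$\int r^3\ge c\beta^3a_*^3. \tag{15}$$

*Duration.* During cooling $V'\le-c_\delta\beta^6a_*^2$, so cooling lasts at most $C_\delta\beta^{-4}$.

Every heating except possibly the first starts at $q=\beta^6$, and hence with $r\ge c\beta^3a_*$. For one unit of time we then have $\mathcal E\ge cr^3/a\ge c\beta^9a_*^2$. By Lemma 2(b), $\operatorname{tr}\Lambda\Sigma$ reaches $c_\delta\beta^9a_*^2$ and thereafter grows exponentially. So heating lasts at most $C_\delta\log(1/\beta)$. The first heating is finite by the same argument, because $r>0$. Thus all later cycles have a duration bounded independently of $a_*$.

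*Decrease of $\Psi$.* Integrate (10) and apply Young's convolution inequality. Over the cycle this yields
$$\int\zeta^{3/2}\le C\beta^6a_*^3+C(\delta+C_\delta\beta)^{3/2}\int r^3 .$$
By (14), $\int ds^2\,d\alpha\le C_\delta\beta^{7/2}a_*^3$. Lemma 4(a) now gives
$$a_*(\Psi_{\rm end}-\Psi_{\rm start})\le-\Big(c-C(\delta+C_\delta\beta)^{3/2}\Big)\int r^3+C_\delta\beta^{7/2}a_*^3 .$$
Choose first $\delta_0$ and then $\beta_0$ small. By (15) and $\Psi\asymp a_*^2$,
$$\Psi_{\rm end}\le(1-c\beta^3)\Psi_{\rm start}.$$

Together with $\psi(t)\le\Psi$ and (14), this keeps $t\ge t_0/2$, so the argument applies to every cycle. Since the durations are bounded, $a^2$ decays exponentially. Every term on the left side of the theorem is $O(a^2)$. ∎

## 4 Discussion

In the ReLU SCM, the fate of a redundant unit depends on the learning rate. Near a solution with duplicates, a schedule bounded away from $\eta_c$ from below preserves the sharing observed in [3]. For $K=M+1$ and unequal duplicates, learning at the critical rate can instead remove the shorter one, as sigmoidal networks do, and converge exponentially.

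The Hessian and the linear stability threshold are the same at all solutions with duplicates, so this selection is not a drift towards a flatter minimum. It comes from the thin set of inputs on which the two duplicates disagree. A shared fluctuation turns the shorter unit through the larger angle, and the resulting error transfers length to the longer unit. Fluctuations that remain proportional to the shorter unit make this transfer exponential. In Theorem 2 the dynamics maintains that proportion by itself, and in Theorem 3 the switching rule enforces it.

The results are local and concern the thermodynamic limit. The exactly balanced solution $t=0$ is excluded, since the equations are symmetric under exchange of the duplicates. Pruning at a constant rate is proved only for $M=1$, and the guaranteed decay rates are small. The case $K\ge M+2$ remains open: once one unit is much shorter than the fluctuations needed to remove the next, its angle is no longer small and the expansion (11) does not apply.
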